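\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Op}{\mathcal{A}}
\newcommand{\y}{\mathrm{y}}
\newcommand{\KS}{\mathcal{K}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\KRS}{\mathcal{KR}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\skp}[1]{\langle #1 \rangle}

\title{A short optimality proof for the rational conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rational conjugate gradient method of Kindermann and Zellinger for a
bounded linear operator between real Hilbert spaces, with positive, pairwise distinct
regularization parameters and in exact arithmetic. Their main theorem states that the
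search directions are conjugate and that the iterates minimize the residual over mixed
rational Krylov spaces. We give a short, self-contained proof, which includes the case
of a breakdown. Conjugacy is obtained for both types of steps at once, by testing the
recursion with a single vector. No Arnoldi basis, pentadiagonal representation, or
matrix inversion is needed. Under the same assumptions, the argument also yields a
short recursion for the residual-minimizing aggregation method.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, and let
$y\in Y$. When the equation $Ax=y$ is ill-conditioned, a common way to approximate its
solution is to solve
\[ \min_{x\in V}\|Ax-y\| \]
on a low-dimensional subspace $V\subset X$. If $V$ is a Krylov space of $A^*A$, this is
the conjugate gradient (CG) method \cite{HS} for the normal equations; see
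\cite{EHN}. If $V$ is spanned by Tikhonov solutions
\[ x_{\alpha_i}=(A^*A+\alpha_iI)^{-1}A^*y \]
with distinct $\alpha_i>0$, it is the aggregation method in its residual-minimizing form
\cite{CPX,KZ}. Kindermann and Zellinger \cite{KZ} let $V$ grow by a Krylov vector and a
Tikhonov solution in turn. They showed that the minimizers can then be computed by a
short recursion, the rational CG method \cite[Algorithm~3, Theorem~3]{KZ}. The purpose
of this article is a simpler proof of that theorem.

The difficulty is that a new search direction is made conjugate to only one or two of
its predecessors, while it has to be conjugate to all of them. The proof in \cite{KZ}
draws on a representation of the spaces by rational functions and on the pentadiagonal
matrix produced by a rational Arnoldi process. It treats the two types of steps
separately. In a rational step, it constructs a test vector for each earlier direction
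by inverting two Gram-type matrices.

We use one test vector instead, namely the projection $u$ of the new direction onto the
span of the old ones. One line of calculation shows that a positive definite quadratic
form vanishes at $u$, so that $u=0$. This line, equation \eqref{eq:key} below, covers
both types of steps. Its only preparation consists of two inclusions, which we check on
the generators of the spaces in Section~\ref{sec:spaces}. The theorem is proved in
Section~\ref{sec:ratcg}, together with the assertion about a breakdown that is noted
without details in \cite{KZ}. In Section~\ref{sec:agg}, which is not needed for the
main theorem, we apply the same idea to the aggregation method. All statements concern
exact arithmetic; we do not study rounding errors or regularization properties.

We close with related work. As far as we know, the proof in \cite{KZ} is the only
previous one. Kindermann's later article \cite{Kin} analyzes the minimizers as a
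regularization method and refers to \cite{KZ} for the recursion. Grimm \cite{Grimm}
proved conjugacy, optimality, and the corresponding breakdown statement for a CG-type
method with one fixed parameter. His argument expresses the resolvent of an old
direction by neighboring directions, which relies on the parameter being fixed. The
insight that interspersed polynomial steps lead to short recursions is due to
Prani\'c and Reichel \cite{PR}. The frame of our induction and the passage from
conjugacy to optimality are classical \cite{HS,EHN} and are also used in
\cite{Grimm,KZ}. The inclusions of Section~\ref{sec:spaces} are recorded in
\cite[Section~2.1]{KZ}, and the positivity that we exploit appears in matrix form in
\cite[proof of Theorem~3]{KZ}. What we add is the projection argument, which makes the
Arnoldi process, the matrices, and the separate conjugacy proofs unnecessary. No result
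of the cited works is used in our proofs.

\section{The mixed rational Krylov spaces}\label{sec:spaces}
Let $\alpha_1,\alpha_2,\ldots$ be positive and pairwise distinct, and set
\[ \Op:=A^*A,\qquad \y:=A^*y,\qquad M_k:=\Op+\alpha_kI. \]
We assume throughout that $\y\neq0$. (Otherwise $x=0$ is a least-squares solution, and
the algorithm is not started.) The polynomial and rational Krylov spaces are
\[ \KS^k:=\spa\{\Op^j\y : 0\le j<k\},\qquad
   \RS^k:=\spa\{M_i^{-1}\y : 1\le i\le k\}, \]
and the mixed spaces are
\[ \KRS^{2k}:=\KS^k+\RS^k,\qquad \KRS^{2k+1}:=\KS^{k+1}+\RS^k,\qquad k\ge0. \]
They are nested, $\KRS^0=\{0\}$, and $\dim\KRS^n\le n$.

We work in the orthogonal complement $H:=N(A)^\perp$ of the nullspace of $A$. It
contains the range of $A^*$, so it contains $\y$ and is invariant under $\Op$. It is
invariant under $M_k^{-1}$ as well, since $\alpha_kM_k^{-1}v=v-\Op M_k^{-1}v$. Hence
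all the above spaces lie in $H$. Besides the given inner product $\skp{\cdot,\cdot}$,
the space $H$ carries the inner product
\[ [u,v]:=\skp{\Op u,v}=\skp{Au,Av}. \]
We say \emph{conjugate} for orthogonality with respect to $[\cdot,\cdot]$ and reserve
$\perp$ for $\skp{\cdot,\cdot}$. The operators $M_k$ and $M_k^{-1}$ are self-adjoint and
commute with $\Op$, so they are symmetric with respect to $[\cdot,\cdot]$. Moreover,
\begin{equation}\label{eq:pos}
 [M_kv,v]=\|\Op v\|^2+\alpha_k[v,v]>0\qquad\text{for } 0\neq v\in H.
\end{equation}

\begin{proposition}\label{prop:incl}
\begin{itemize}
\item[(a)] If $m\ge0$ is even, then $\Op$ maps $\KRS^m$ into $\KRS^{m+1}$.
\item[(b)] If $n=2k\ge2$, then $M_k^{-1}$ and $M_k^{-1}\Op$ map $\KRS^{n-1}$ into
$\KRS^n$.
\end{itemize}
\end{proposition}
\begin{proof}
We use the identities
\begin{equation}\label{eq:res}
 \Op M_i^{-1}=M_i^{-1}\Op=I-\alpha_iM_i^{-1},\qquad
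 M_k^{-1}M_i^{-1}=\frac{M_i^{-1}-M_k^{-1}}{\alpha_k-\alpha_i}\quad(i\neq k).
\end{equation}
The first gives $\Op\RS^k\subset\KS^1+\RS^k$, which together with
$\Op\KS^k\subset\KS^{k+1}$ is (a). For (b), recall that $\KRS^{n-1}=\KS^k+\RS^{k-1}$.
The second identity gives $M_k^{-1}\RS^{k-1}\subset\RS^k$. Starting from
$M_k^{-1}\y\in\RS^k$, the first gives successively
\[ M_k^{-1}\Op^j\y=\Op^{j-1}\y-\alpha_kM_k^{-1}\Op^{j-1}\y\in\KRS^n,
   \qquad 1\le j<k. \]
This proves the claim for $M_k^{-1}$, and hence for $M_k^{-1}\Op=I-\alpha_kM_k^{-1}$.
\end{proof}

\section{The rational CG method}\label{sec:ratcg}
Algorithm~\ref{alg:ratcg} is \cite[Algorithm~3]{KZ}, with iteration indices attached to
the variables.

\begin{algorithm}[ht]
\caption{The rational CG method of \cite{KZ}.}\label{alg:ratcg}
\begin{algorithmic}[1]
\STATE $x_1=p_1=\dfrac{\skp{\y,\y}}{[\y,\y]}\,\y$, \quad $r_1=\Op x_1-\y$
\FOR{$n=2,3,\ldots$}
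  \IF[rational step]{$n=2k$}
    \STATE $s=M_k^{-1}p_{n-1}$, \quad $t=M_k^{-1}r_{n-1}$
    \STATE $p_n=\zeta s+t$ \quad with \quad $\zeta=-\dfrac{[r_{n-1},s]}{[p_{n-1},s]}$
  \ELSE[Krylov step]
    \STATE $p_n=r_{n-1}-\dfrac{[r_{n-1},p_{n-1}]}{[p_{n-1},p_{n-1}]}\,p_{n-1}
                       -\dfrac{[r_{n-1},p_{n-2}]}{[p_{n-2},p_{n-2}]}\,p_{n-2}$
  \ENDIF
  \STATE \textbf{if} $\Op p_n=0$ \textbf{then} stop (breakdown at step $n$)
  \STATE $x_n=x_{n-1}-\eta p_n$, \quad $r_n=r_{n-1}-\eta\Op p_n$ \quad with \quad
         $\eta=\dfrac{\skp{r_{n-1},p_n}}{[p_n,p_n]}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All vectors in the algorithm lie in $H$, so a breakdown means $p_n=0$. Before that, the
denominators $[p_j,p_j]$ and $[p_{n-1},s]=[M_ks,s]$ are positive, the latter by
\eqref{eq:pos}. Thus the iteration is well defined. The updates preserve the relation
$r_n=\Op x_n-\y$.

\begin{theorem}\label{main}
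Let $A$ be bounded, let $\y\ne0$, and let the $\alpha_k$ be positive and pairwise
distinct. Then Algorithm~\ref{alg:ratcg} has the following properties.
\begin{itemize}
\item[(i)] For every completed step $n\ge1$,
\begin{equation}\label{eq:orth}
 \skp{\Op p_n,p_j}=0\quad(1\le j<n),\qquad \skp{r_n,p_j}=0\quad(1\le j\le n).
\end{equation}
The vectors $p_1,\ldots,p_n$ are a basis of $\KRS^n$, and $x_n$ is the unique minimizer
of $\|Ax-y\|$ over $\KRS^n$.
\item[(ii)] A breakdown occurs at step $n\ge2$ if and only if $r_{n-1}=0$. In that case,
$x_{n-1}$ is the minimum-norm least-squares solution of $Ax=y$ and the unique minimizer
over every $\KRS^\ell$ with $\ell\ge n-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $V_n:=\KRS^n$. We show by induction over the completed steps that
\begin{equation}\label{eq:ind}
 p_1,\ldots,p_n\text{ is a conjugate basis of }V_n,\qquad x_n\in V_n,\qquad
 r_n\perp V_n.
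\end{equation}
For $n=1$ this holds by the choice of $x_1$. Let $n\ge2$, assume \eqref{eq:ind} for all
smaller indices, and set
\[ (M,m):=\begin{cases}(M_k,\,n-2)& \text{if } n=2k,\\
                        (I,\,n-3)& \text{if $n$ is odd},\end{cases}
   \qquad F:=\spa\{p_{m+1},\ldots,p_{n-1}\}. \]
Then $V_{n-1}$ is the sum of the mutually conjugate spaces $V_m$ and $F$. Both types of
steps produce a direction with
\begin{equation}\label{eq:step}
 Mp_n=r_{n-1}+f\quad\text{for some }f\in F,\qquad p_n\text{ is conjugate to }F.
\end{equation}
Indeed, a Krylov step is a Gram--Schmidt step against $F$. In a rational step,
$f=\zeta p_{n-1}$, and $[p_n,p_{n-1}]=\zeta[p_{n-1},s]+[r_{n-1},s]=0$ by the symmetry
of $M_k^{-1}$. Proposition~\ref{prop:incl}, part (a) for odd $n$ and part (b) for even
$n$, shows that
\[ p_n=M^{-1}(\Op x_{n-1}-\y+f)\in V_n. \]

\emph{Conjugacy.} Let $u$ be the $[\cdot,\cdot]$-orthogonal projection of $p_n$ onto
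the finite-dimensional space $V_{n-1}$. Like $p_n$, it is conjugate to $F$, so
$u\in V_m$. Since $m$ is even, Proposition~\ref{prop:incl}(a) puts $\Op u$, and with it
$Mu$, into $V_{m+1}\subset V_{n-1}$. Therefore
\begin{equation}\label{eq:key}
 [u,Mu]=[p_n,Mu]=[Mp_n,u]=\skp{r_{n-1},\Op u}+[f,u]=0,
\end{equation}
where the last two terms vanish because $r_{n-1}\perp V_{n-1}$ and $u$ is conjugate to
$F$. By \eqref{eq:pos}, or trivially if $M=I$, we get $u=0$. That is, $p_n$ is conjugate
to $V_{n-1}$.

\emph{The update.} If step $n$ is completed, then $p_1,\ldots,p_n$ are nonzero and
pairwise conjugate in a space $V_n$ of dimension at most $n$. So they are a basis, and
$x_n\in V_n$. The residual $r_n=r_{n-1}-\eta\Op p_n$ is orthogonal to $V_{n-1}$ because
both of its terms are, and it is orthogonal to $p_n$ by the choice of $\eta$. This
proves \eqref{eq:ind}, and in particular \eqref{eq:orth}. For every $v\perp r_n$ we have
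\begin{equation}\label{eq:pyth}
 \|A(x_n+v)-y\|^2=\|Ax_n-y\|^2+\|Av\|^2.
\end{equation}
Since $A$ is injective on $V_n\subset H$, part (i) follows.

\emph{Breakdown.} If $p_n=0$, then \eqref{eq:step} gives $r_{n-1}=-f\in V_{n-1}$, and
$r_{n-1}\perp V_{n-1}$ forces $r_{n-1}=0$. Conversely, if $r_{n-1}=0$, both formulas
for $p_n$ return zero. In this case \eqref{eq:pyth} holds for $x_{n-1}$ and all
$v\in X$. Thus $x_{n-1}$ is a least-squares solution and the only one in $H$, which
makes it the one of minimum norm. As $x_{n-1}\in V_\ell\subset H$ for $\ell\ge n-1$,
part (ii) follows.
\end{proof}

\begin{remark}
After a breakdown at step $n$, put $x_\ell:=x_{n-1}$ and $p_\ell:=r_\ell:=0$ for
$\ell\ge n$. Then \eqref{eq:orth} and the minimizing property hold for all indices, so
Theorem~\ref{main} contains the whole of \cite[Theorem~3]{KZ}. The compactness of $A$,
which is assumed there, is not needed.
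\end{remark}

\begin{remark}
In \cite{KZ}, the term breakdown also refers to the first $n$ with $\dim\KRS^n<n$. The
two notions agree. By (i), the dimension equals $n$ at each completed step. Suppose that
the algorithm stops at step $n$, and write $x_{n-1}=g(\Op)\y$, where $g$ is a linear
combination of the functions $\lambda^j$ and $(\lambda+\alpha_i)^{-1}$ that generate
$\KRS^{n-1}$. Let $h(\lambda)$ be $\lambda g(\lambda)-1$, divided by $\lambda+\alpha_k$
if $n=2k$. The proof of Proposition~\ref{prop:incl}, read for scalars, shows that $h$ is
a combination of the $n$ functions that generate $\KRS^n$. Now $h(0)\ne0$, whereas
$h(\Op)\y=M^{-1}r_{n-1}=0$. Hence the $n$ generators of $\KRS^n$ are linearly dependent.
\end{remark}

\section{A recursion for the aggregation method}\label{sec:agg}
The mixed spaces were introduced because no recursion for the minimizers over $\RS^n$
was available; see \cite[Section~2]{KZ} and \cite[Section~2]{Kin}. The projection
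argument provides one. Start from $x_0=0$, $r_0=-\y$, and $p_1=M_1^{-1}\y$, and for
$n\ge2$ put
\begin{equation}\label{eq:agg}
 s=M_n^{-1}M_{n-1}p_{n-1},\quad t=M_n^{-1}r_{n-1},\quad
 p_n=\zeta s+t,\quad \zeta=-\frac{[t,p_{n-1}]}{[s,p_{n-1}]}.
\end{equation}
For every $n\ge1$, use the stopping test and the update of $x_n$ and $r_n$ from
Algorithm~\ref{alg:ratcg}.

The device of inserting the previous factor $M_{n-1}$ comes from the rational Lanczos
recursion of Deckers and Bultheel \cite{DB}; see also \cite[Section~5.2]{Gut} and
\cite{PPS}. Thus \eqref{eq:agg} is a CG counterpart of that recursion. If all
parameters are formally set equal, it becomes Grimm's formula \cite{Grimm} for the
directions. Each step requires solves with one operator $M_n$ for two right-hand sides,
as does a rational step of Algorithm~\ref{alg:ratcg}.

\begin{proposition}\label{prop:agg}
Under the assumptions of Theorem~\ref{main}, this iteration is well defined, and the
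statements (i) and (ii) hold for it with $\RS$ in place of $\KRS$.
\end{proposition}
\begin{proof}
For $0\ne w\in H$ we have
\begin{equation}\label{eq:pos2}
 [M_{n-1}w,M_nw]=[\Op w,\Op w]+(\alpha_{n-1}+\alpha_n)\|\Op w\|^2
 +\alpha_{n-1}\alpha_n[w,w]>0.
\end{equation}
With $w=M_n^{-1}p_{n-1}$, this shows that the denominator in \eqref{eq:agg} is positive
as long as $p_{n-1}\ne0$. We prove \eqref{eq:ind} with $V_n:=\RS^n$; the case $n=1$ is
immediate. Let $n\ge2$. By \eqref{eq:res}, the operators $M_j^{-1}$ and $M_j^{-1}\Op$
map $V_{j-1}$ into $V_j$ for every $j\ge1$. As $M_n^{-1}\y\in V_n$, we get $p_n\in V_n$.
By construction,
\[ M_np_n=r_{n-1}+\zeta M_{n-1}p_{n-1},\qquad [p_n,p_{n-1}]=0. \]
Hence the $[\cdot,\cdot]$-orthogonal projection $u$ of $p_n$ onto $V_{n-1}$ lies in
$V_{n-2}$. For $w:=M_{n-1}^{-1}u$, the vectors $w$, $\Op w$, and $M_nw$ then lie in
$V_{n-1}$, and
\[ [M_{n-1}w,M_nw]=[u,M_nw]=[p_n,M_nw]
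   =\skp{r_{n-1},\Op w}+\zeta[p_{n-1},u]=0. \]
By \eqref{eq:pos2}, $w=0$, so $p_n$ is conjugate to $V_{n-1}$. The paragraph on the
update in the proof of Theorem~\ref{main} now applies word for word and gives (i).

If $p_n=0$, then $r_{n-1}=-\zeta M_{n-1}p_{n-1}$. Since $r_{n-1}\perp p_{n-1}$ and
$\skp{M_{n-1}p_{n-1},p_{n-1}}>0$, we find $\zeta=0$ and $r_{n-1}=0$. Conversely,
$r_{n-1}=0$ gives $p_n=0$ in \eqref{eq:agg}. The rest of (ii) follows from
\eqref{eq:pyth} as before.
\end{proof}

\section{Conclusion}
The conjugacy and the optimality of the rational CG method follow from the elementary
identities \eqref{eq:res} and the single equation \eqref{eq:key}. With one modification
of the test vector, the same reasoning shows that the aggregation method has a short
recursion too. These are results in exact arithmetic, and the behavior of
\eqref{eq:agg} under rounding errors remains to be examined.

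\end{document}
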